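\documentclass[letterpaper,10pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\smin}{\sigma^{\min}}
\newcommand{\smax}{\sigma^{\max}}
\newcommand{\nhd}{\mathcal{N}_{-\infty}(\gamma,\beta)}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Proof without Multipliers for the Homogeneous
Formulation of Convex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raghunathan showed that a convex Quadratic Program (QP) can be solved, or
recognized as infeasible, by solving an always feasible Homogeneous QP (HQP)
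with one more variable. We prove this equivalence by completing one square.
The proof (i) needs no optimality conditions and no theorem of the alternative,
(ii) expresses the unique solution of the HQP in terms of that of the QP, and
(iii) remains valid for any closed convex cone in place of the nonnegative
orthant. One of the two original conditions on the parameter of the HQP turns
out to be redundant, and the other can be weakened. We also give a short and
complete proof of the accompanying $O(n^2|\log\epsilon|)$ iteration bound for
an Infeasible Interior Point Method (IIPM).
\end{abstract}

\section{Introduction}\label{sec:intro}

Model predictive control and branch-and-bound both generate long sequences of
convex Quadratic Programs (QPs), some of which have no feasible point. A solver
used in these settings has to recognize such instances as reliably as it solves
the others.

A common approach is to embed the given problem in one that always has a
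solution. For linear programs this is done by the homogeneous self-dual
embedding~\cite{YTM}. Embeddings of this primal-dual kind that allow a quadratic
objective are developed in~\cite{ODonoghue,EIQP,Banjac}.
Raghunathan~\cite{R} introduced a primal embedding, the Homogeneous QP (HQP),
which is itself a QP; an implementation for a slacked variant is described
in~\cite{RJR}. The main result of~\cite{R}, stated there as Theorems~1 and~2, is
that the solution of the HQP is a positive multiple of $(y^\star,1)$ when the QP
has the solution $y^\star$, and is zero exactly when the QP is infeasible. The
proof consists of four implications, each obtained by rescaling multipliers. It
relies on the necessity and sufficiency of the first-order conditions for both
programs, on a theorem of the alternative, and on a separate calculation of the
sign of a scaling factor. Sufficiency in turn rests on convexity of the HQP,
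which is arranged through a Schur complement estimate.

In this paper we work with objective values alone. For a fixed positive value of
the new variable, the HQP is a scaled copy of the QP, and what remains is to
minimize a parabola. All four implications follow at once. The only outside fact
used is that a positive definite quadratic has a unique minimizer on a nonempty
closed convex set.

This way of minimizing over a cone has precedents. The closest is the work of
Bauschke, Bendit and Wang~\cite[\S5]{BBW}, who project onto the homogenization
cone of a convex set containing the origin. They treat height zero separately,
minimize at each positive height, and are left with a problem in one variable.
We use the same splitting. On the dual side, least-norm problems over polyhedra
are reduced to conic projections by Lawson and Hanson~\cite[Chapter~23]{LH},
where a zero residual signals infeasibility, and by Nurminski and
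Tarasov~\cite[\S2]{NT}, where a similar parabola arises from a saddle point
argument.

The remaining theorem of~\cite{R} bounds the number of iterations of an
Infeasible Interior Point Method (IIPM) on the HQP. Its proof there combines
three lemmas with the arguments of Lemmas~6.3--6.7 and Theorem~6.2 of
Wright~\cite{Wright}. We prove it in full from one lemma. This part condenses
the classical analysis of infeasible methods~\cite{KMM,Zhang,Wright}, from which
we take the comparison point, the two uses of monotonicity and the step length
argument; see also~\cite{Roos} for a similar bound on the iterates. The saving
comes from estimating the primal and dual directions together, by one inequality
applied twice.

\S\ref{sec:qp} fixes the QP and the assumptions. \S\ref{sec:hqp} recalls the HQP
and proves the equivalence. The iteration bound is proved in \S\ref{sec:iipm}.
Two examples are worked out in \S\ref{sec:examples}, and
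\S\ref{sec:conclusions} concludes.

\emph{Notation}. Inequalities between vectors are componentwise, and $e$ is the
vector of ones. For vectors $x$ and $s$, the diagonal matrices with these
diagonals are $X$ and $S$. We write $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms.

\section{Problem Formulation}\label{sec:qp}

Given a symmetric $C\in\R^{n\times n}$, $c\in\R^n$, $E\in\R^{m\times n}$ and
$f\in\R^m$, the QP is
\begin{equation}\label{qp}
  \min_{y\in P}\; g(y):=\half y^TCy+c^Ty,
  \qquad P:=\{y\in\R^n \mid Ey=f,\ y\ge0\}.
\end{equation}
The following assumptions, which are those of~\cite{R}, hold throughout.

\begin{assumption}\label{as:E}
The rows of $E$ are linearly independent.
\end{assumption}
\begin{assumption}\label{as:C}
$y^TCy>0$ whenever $Ey=0$ and $y\ne0$.
\end{assumption}

The affine space $\{y\mid Ey=f\}$ is then nonempty, and $g$ is strictly convex
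and coercive on it. Hence
\[
  \theta^\star:=\min\{g(y)\mid Ey=f\}
\]
is attained. For the same reason, either $P$ is empty or QP~\eqref{qp} has
exactly one optimal solution $y^\star$, and then $g(y^\star)\ge\theta^\star$.

\section{Homogeneous QP Formulation}\label{sec:hqp}

The HQP of~\cite{R}, with parameter $\theta$, is
\begin{equation}\label{hqp}
\begin{aligned}
  \min_{y\in\R^n,\ \tau\in\R}\quad
    & h(y,\tau):=\half y^TCy+\tau c^Ty+\tfrac{\theta}{2}(\tau^2-2\tau)\\
  \text{s.t.}\quad & Ey=f\tau,\quad y\ge0,\quad \tau\ge0.
\end{aligned}
\end{equation}
The origin is always feasible. \S\ref{sec:theta} states our condition on
$\theta$ and compares it with the original ones. \S\ref{sec:equiv} proves the
equivalence.

\subsection{Conditions on $\theta$}\label{sec:theta}

We require only
\begin{equation}\label{theta}
  \theta>0 \qquad\text{and}\qquad \theta+2\theta^\star>0.
\end{equation}
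Two conditions are imposed in~\cite{R}. The first is $\theta>2|\theta^\star|$,
which implies~\eqref{theta}. The second is that the Hessian
$Q=\left(\begin{smallmatrix}C&c\\ c^T&\theta\end{smallmatrix}\right)$ of $h$ be
positive definite on the null space of $A=(E\;\;{-f})$. The next lemma shows
that the second condition follows from the first, so that no eigenvalue estimate
is needed to choose $\theta$. The lemma is not used until \S\ref{sec:iipm}.

\begin{lemma}\label{lem:convex}
$Q$ is positive definite on the null space of $A$ iff $\theta+2\theta^\star>0$.
\end{lemma}
\begin{proof}
A nonzero vector $x$ in the null space is either $(y,0)$ with $Ey=0$, or
$\tau(z,1)$ with $\tau\neq0$ and $Ez=f$. In the first case $x^TQx=y^TCy>0$. In
the second case $x^TQx=\tau^2(\theta+2g(z))$, and the least possible value of
$g(z)$ is $\theta^\star$.
\end{proof}

\subsection{Equivalence between QP and HQP}\label{sec:equiv}

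Parts (a) and (b) below are Theorems~1 and~2 of~\cite{R}, under the weaker
hypothesis~\eqref{theta}.

\begin{theorem}\label{thm:main}
Let $\theta$ satisfy~\eqref{theta}. Then HQP~\eqref{hqp} has exactly one optimal
solution, namely
\begin{equation}\label{solution}
  (\yhat,\tauhat)=
  \begin{cases}
    (0,0) & \text{if } P=\emptyset,\\[4pt]
    \dfrac{\theta}{\theta+2g(y^\star)}\,(y^\star,1) & \text{if } P\ne\emptyset.
  \end{cases}
\end{equation}
In particular:
\begin{itemize}
\item[(a)] QP~\eqref{qp} has an optimal solution iff $\tauhat>0$, and that
solution is $\yhat/\tauhat$;
\item[(b)] QP~\eqref{qp} is infeasible iff $(\yhat,\tauhat)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
A feasible point of~\eqref{hqp} with $\tau=0$ has $Ey=0$. By
Assumption~\ref{as:C} its value $\half y^TCy$ is positive, except at the origin,
where it is zero. The feasible points with $\tau>0$ are exactly the points
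$(\tau z,\tau)$ with $z\in P$. If $P=\emptyset$ there are none, so the origin is
the only minimizer.

If $P\ne\emptyset$, put $\rho=\theta+2g(y^\star)$, which is positive
by~\eqref{theta}. For $z\in P$ and $\tau>0$,
\begin{equation}\label{square}
  h(\tau z,\tau)
  =\tau^2\Big(g(z)+\frac{\theta}{2}\Big)-\theta\tau
  =\tau^2\big(g(z)-g(y^\star)\big)
   +\frac{\rho}{2}\Big(\tau-\frac{\theta}{\rho}\Big)^2-\frac{\theta^2}{2\rho}.
\end{equation}
The first two terms on the right are nonnegative, and both vanish exactly when
$z=y^\star$ and $\tau=\theta/\rho$. The value there is negative, hence smaller
than every value with $\tau=0$. This proves~\eqref{solution}. Since
$\theta/\rho>0$, parts (a) and (b) can be read off from it.
\end{proof}

\begin{remark}\label{rem:sharp}
Apart from $\theta>0$, the proof uses~\eqref{theta} only to obtain $\rho>0$ when
$P\neq\emptyset$. That much is necessary: if $\theta>0$ and $\rho\le0$, then
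$h(\tau y^\star,\tau)=\half\rho\tau^2-\theta\tau$ is unbounded below.
\end{remark}

\begin{remark}\label{rem:cone}
The nonnegative orthant enters only through being closed, convex and invariant
under positive scaling, and through containing the origin. Theorem~\ref{thm:main}
therefore holds, with the same proof, when $y\ge0$ is replaced in~\eqref{qp}
and~\eqref{hqp} by $y\in\mathcal K$ for any nonempty closed convex cone
$\mathcal K$.
\end{remark}

\section{Infeasible Interior Point Method (IIPM)}\label{sec:iipm}

With $N=n+1$, $x=(y,\tau)\in\R^N$ and $q=(0,-\theta)$, the HQP reads
\begin{equation}\label{hqp1}
  \min_{x\in\R^N}\;\half x^TQx+q^Tx \quad\text{s.t.}\quad Ax=0,\quad x\ge0.
\end{equation}
By Assumption~\ref{as:E} and Lemma~\ref{lem:convex}, $A$ has independent rows
and $Q$ is positive definite on its null space. As in~\cite{R}, this section
applies to any problem~\eqref{hqp1} with these two properties.

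\subsection{IIPM for HQP}\label{sec:algo}

For $w=(x,\lambda,s)\in\R^N\times\R^m\times\R^N$ define
\[
  r(w)=(Qx+q+A^T\lambda-s,\;Ax),\qquad \mu(w)=x^Ts/N.
\]
A \emph{primal-dual solution} is a point $w^\star$ with $(x^\star,s^\star)\ge0$,
$r(w^\star)=0$ and $\mu(w^\star)=0$. For the HQP of an infeasible QP we have
$x^\star=0$, so these conditions give $E^T\lambda^\star\ge0$ and
$f^T\lambda^\star\le-\theta$. Up to scaling, this is the certificate of
infeasibility in~\cite{R}.

If $r(w)=r(w')$, then $A(x-x')=0$ and $s-s'=Q(x-x')+A^T(\lambda-\lambda')$. This
gives the monotonicity property
\begin{equation}\label{mono}
  r(w)=r(w')\quad\Longrightarrow\quad (x-x')^T(s-s')=(x-x')^TQ(x-x')\ge0.
\end{equation}

Given a starting point $w^0$, the iterates are kept in the neighborhood
\[
  \nhd=\Big\{w \;\Big|\; (x,s)>0,\quad Xs\ge\gamma\mu(w)e,\quad
  \|r(w)\|\le\beta\,\frac{\mu(w)}{\mu(w^0)}\,\|r(w^0)\|\Big\}.
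\]
The search direction at $w$ solves the square linear system
\begin{equation}\label{newton}
  r(w+\Delta w)=0,\qquad S\Delta x+X\Delta s=\sigma\mu(w)e-Xs.
\end{equation}
The system is nonsingular. Indeed, a vector $(a,\ell,b)$ in its kernel has
$a^Tb\ge0$ by~\eqref{mono} and $b=-X^{-1}Sa$, so $a=b=0$, and then $A^T\ell=0$
gives $\ell=0$. A step length $\alpha\in(0,1]$ is \emph{admissible} if
\begin{equation}\label{admissible}
  w+\alpha\Delta w\in\nhd,\qquad
  \mu(w+\alpha\Delta w)\le(1-0.01\alpha)\,\mu(w).
\end{equation}

\begin{algorithm}[ht]
\caption{The IIPM of~\cite{R} for~\eqref{hqp1}}\label{algo}
\KwData{$\beta\ge1$, $0<\gamma<1$, $0<\smin<\smax\le\half$, and $w^0$ with
$(x^0,s^0)>0$.}
\For{$k=0,1,\ldots$}{
  Pick $\sigma\in[\smin,\smax]$ and compute $\Delta w^k$ from~\eqref{newton}
  at $w^k$.\\
  Put $w^{k+1}=w^k+\alpha^k\Delta w^k$, where $\alpha^k$ is the largest
  admissible step length.
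}
\end{algorithm}

We have made two points of~\cite{R} explicit. The term $q$ is missing from the
residual as printed there. The bound $\alpha^k\le1$ is left implicit there; it
belongs to the method of~\cite[Chapter~6]{Wright}, and both analyses use
$\prod_j(1-\alpha^j)\in[0,1]$. If the supremum of the admissible step lengths is
not attained, then only the strict inequality $(x,s)>0$ can fail at the limit
point. This forces $\mu=0$ and $r=0$, and the method stops at that primal-dual
solution.

\subsection{Polynomial Complexity}\label{sec:complexity}

Following~\cite{R}, we start from
\begin{equation}\label{init}
  w^0=(\zeta e,0,\zeta e),\qquad \zeta>0,\qquad
  \|(x^\star,s^\star)\|_\infty\le\zeta
\end{equation}
for some primal-dual solution $w^\star$. A bound by $\zeta$ in the Euclidean norm
is of course sufficient. Note that $w^0\in\nhd$ and $\mu(w^0)=\zeta^2$. The only
estimate needed concerns the products that the linearization~\eqref{newton}
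neglects.

\begin{lemma}\label{lem:step}
Let~\eqref{init} hold. At every iterate $w=w^k$, with $\mu=\mu(w)$,
\[
  |\Delta x_i\Delta s_i|\le 18\beta^2N^2\mu/\gamma\qquad(i=1,\ldots,N).
\]
\end{lemma}

\begin{proof}
A step of length $\alpha$ multiplies the affine map $r$ by $1-\alpha$. Hence
$r(w)=\upsilon\,r(w^0)$ for some $\upsilon\in[0,1]$, where we take $\upsilon=0$
if $r(w^0)=0$. Since $w\in\nhd$, we have $\upsilon\zeta^2\le\beta\mu$. Put
\[
  \bar w=(1-\upsilon)w^\star+\upsilon w^0,\qquad
  u=\bar x-x^\star,\qquad v=\bar s-s^\star.
\]
By~\eqref{init}, $0\le u\le\bar x\le\zeta e$ and $0\le v\le\bar s\le\zeta e$.
As $x_i^\star s_i^\star=0$, one of $\bar x_i,\bar s_i$ equals $\upsilon\zeta$,
so $\bar x_i\bar s_i\le\upsilon\zeta^2\le\beta\mu$. Now $r(\bar w)=r(w)$,
and~\eqref{mono} gives the middle inequality in
\begin{equation}\label{uv}
  \|Su+Xv\|_1\le s^T\bar x+x^T\bar s\le x^Ts+\bar x^T\bar s\le2\beta N\mu.
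\end{equation}
By~\eqref{newton} we also have
\begin{equation}\label{rhs}
  \|S\Delta x+X\Delta s\|_1\le(\sigma+1)N\mu\le2\beta N\mu.
\end{equation}

Define a norm on $\R^N\times\R^N$ by
\[
  \|(a,b)\|_w^2=\sum_i\Big(\frac{s_i}{x_i}a_i^2+\frac{x_i}{s_i}b_i^2\Big)
  =\sum_i\frac{(s_ia_i+x_ib_i)^2}{x_is_i}-2a^Tb.
\]
Because $x_is_i\ge\gamma\mu$, the second expression shows that
\begin{equation}\label{key}
  a^Tb\ge0\quad\Longrightarrow\quad
  \|(a,b)\|_w\le\|Sa+Xb\|_1/\sqrt{\gamma\mu}.
\end{equation}
This applies to $(u,v)$, which is nonnegative. It applies to
$(\Delta x+u,\Delta s+v)$ by~\eqref{mono}, because
\[
  r(w+\Delta w+\bar w-w^\star)=r(w+\Delta w)+r(\bar w)-r(w^\star)=r(w).
\]
The triangle inequality and~\eqref{uv}--\eqref{key} therefore give
\[
  \|(\Delta x,\Delta s)\|_w
  \le\|(\Delta x+u,\Delta s+v)\|_w+\|(u,v)\|_w
  \le\frac{4\beta N\mu+2\beta N\mu}{\sqrt{\gamma\mu}}.
\]
The lemma follows, since
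$2|\Delta x_i\Delta s_i|\le\|(\Delta x,\Delta s)\|_w^2$.
\end{proof}

The next result is Theorem~3 of~\cite{R}, with an explicit constant.

\begin{theorem}\label{thm:complexity}
Let~\eqref{init} hold, let $\epsilon>0$, and put
$\bar\alpha=\gamma(1-\gamma)\smin/(36\beta^2N^2)$. The iterates of
Algorithm~\ref{algo} satisfy $\mu(w^k)\le\epsilon$ for all
\[
  k\ge K:=\frac{100}{\bar\alpha}\,\log\frac{\zeta^2}{\epsilon}.
\]
If $\zeta^2\le\chi/\epsilon^\kappa$ for constants $\chi,\kappa>0$, then
$K\le(100/\bar\alpha)\big(\log\chi+(1+\kappa)|\log\epsilon|\big)$, so
$O(n^2|\log\epsilon|)$ iterations suffice.
\end{theorem}

\begin{proof}
Fix an iterate $w$ with $\mu=\mu(w)$. Let $0<\alpha\le\bar\alpha$, and write
$w^+=w+\alpha\Delta w$, $\mu^+=\mu(w^+)$ and $\delta=(1-\gamma)/2$. By
Lemma~\ref{lem:step}, $\alpha|\Delta x_i\Delta s_i|\le\delta\sigma\mu$.
Hence~\eqref{newton} gives
\[
  x_i^+s_i^+=(1-\alpha)x_is_i+\alpha\sigma\mu\,t_i,\qquad
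  \mu^+=(1-\alpha)\mu+\alpha\sigma\mu\,\bar t,
\]
where the numbers $t_i=1+\alpha\Delta x_i\Delta s_i/(\sigma\mu)$ and their mean
$\bar t$ lie in $[1-\delta,1+\delta]$. We have
$t_i\ge1-\delta=\gamma+\delta\ge\gamma\bar t$ and $0<\sigma\bar t\le3/4$.
Therefore
\[
  x_i^+s_i^+\ge\gamma\mu^+>0,\qquad
  (1-\alpha)\mu\le\mu^+\le(1-\alpha/4)\mu.
\]
The products $x_i^+s_i^+$ are positive for every $\alpha\in[0,\bar\alpha]$, so
$(x^+,s^+)>0$ by continuity. The bound on the residual in $\nhd$ is preserved,
because $r(w^+)=(1-\alpha)r(w)$ and $\mu^+\ge(1-\alpha)\mu$. Thus $\bar\alpha$
satisfies~\eqref{admissible}, and $\alpha^k\ge\bar\alpha$ for every $k$. It
follows that $\mu(w^k)\le\zeta^2\exp(-0.01\bar\alpha k)$, which is at most
$\epsilon$ for $k\ge K$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example belongs to the family used in the experiments of~\cite{R}. Let
$C$ be the identity, $c=e$ and $E=e^T$. For $f=1$ the QP has the solution
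$y^\star=e/n$, and $2\theta^\star=2g(y^\star)=2+1/n$. By Theorem~\ref{thm:main},
the HQP is solved by
\[
  (\yhat,\tauhat)=\frac{\theta}{\theta+2+1/n}\,(e/n,\,1)
\]
for every $\theta>0$, whereas the conditions of~\cite{R} require $\theta>2+1/n$.
For $f=-1$ the QP is infeasible, and by Remark~\ref{rem:sharp} the origin is the
solution for every $\theta>0$.

The second example shows that Remark~\ref{rem:cone} covers problems for which the
multipliers used in~\cite{R} do not exist. Let $C$ be the identity and $c=0$, and
take the standard weakly infeasible system
\[
  y_1=1,\qquad y_3-y_2=0,\qquad
  y\in\mathcal K=\Big\{y\in\R^3\;\Big|\;y_3\ge\sqrt{y_1^2+y_2^2}\Big\}.
\]
The system has no solution, so the origin is the only minimizer of the HQP. The
cone $\mathcal K$ is self-dual, so a multiplier at the origin would satisfy
$E^T\lambda=(\lambda_1,-\lambda_2,\lambda_2)\in\mathcal K$ and
$f^T\lambda=\lambda_1\le-\theta$. The first condition forces $\lambda_1=0$, which
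contradicts the second.

\section{Conclusions \& Future Work}\label{sec:conclusions}

The equivalence between a convex QP and its homogeneous formulation comes down to
the identity~\eqref{square}. The identity also determines the solution of the HQP
and the positive values of $\theta$ for which the formulation is valid. The
iteration bound follows from a single estimate on the search direction. Two
questions remain. First, the equivalence holds for closed convex cones, but the
analysis of the IIPM needs a primal-dual solution, and by \S\ref{sec:examples}
the conic HQP may have none. Second, that analysis makes no use of the special
form of the HQP, which might allow a better bound.

\end{document}
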